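\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,mathrsfs,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\gS}{\mathcal S}
\newcommand{\gT}{\mathcal T}
\newcommand{\sP}{\mathscr P}
\newcommand{\RB}{\mathbb R}
\newcommand{\EB}{\mathbb E}
\newcommand{\PB}{\mathbb P}
\newcommand{\GB}{\mathbb G}
\newcommand{\VB}{\mathbb V}
\newcommand{\ind}{\mathbf 1}
\newcommand{\rd}{\,\mathrm d}
\newcommand{\saw}{\operatorname{saw}}
\newcommand{\TV}{\operatorname{TV}}

\title{Exact Bias and Optimal Resolution of\\ Quantile Distributional Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

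\begin{document}
\maketitle

\begin{abstract}
We study how many quantiles are needed to estimate the true return distribution of a policy efficiently from $n$ samples per state--action pair. The existing limit theory for $m$-quantile methods is centered at a projected fixed point instead. We first prove that the sampling error has the efficient Gaussian limit along every sequence $m_n\to\infty$, so efficiency depends on the bias alone. For the usual equally weighted quantiles, and reward densities with power-law endpoints of index $\alpha$, we find this bias exactly. It is an explicit constant times $m^{-1}\exp(-\sqrt{2\alpha^{-1}\log(1/\gamma)\log m})$. The standard estimator is therefore efficient if and only if $m\gg\sqrt n\exp(-\sqrt{\alpha^{-1}\log(1/\gamma)\log n})$. We then remove this barrier. If the levels $\tau_i$ are equally spaced on the logit scale and the weights are proportional to $\tau_i(1-\tau_i)$, the projected Bellman operator is still a contraction, and the bias falls to $\widetilde O(m^{-k\kappa-1})$ for $\kappa$-smooth reward densities and $k$-step targets. In general, no representation by $m$ atoms gives a Bellman target with a better exponent. Thus $n^{\epsilon}$ quantiles suffice for a fixed $k=k(\epsilon)$. For Gevrey reward densities, polylogarithmically many quantiles suffice with one-step targets, while the standard method needs $n^{1/2-o(1)}$ on the same problems.
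\end{abstract}

\tableofcontents

\section{Introduction}

Reinforcement learning usually judges a policy by its expected return. When risk matters, one wants the whole law of the return, and distributional reinforcement learning obtains it from a Bellman equation \cite{BDM,BDR}. This law has to be stored in finitely many numbers. A widely used choice, due to Dabney et al.\ \cite{QR}, keeps $m$ equally weighted atoms per state, placed at the quantile levels $(2i-1)/(2m)$. The resulting algorithms do not converge to the return distribution $\eta^\pi$. They converge to the fixed point $\eta_m$ of a projected Bellman operator \cite{QTD}.

Cheng, Peng and Zhang \cite{CPZ} asked whether this parametrization keeps the statistical efficiency of the unprojected problem. For fixed $m$, they proved that the certainty-equivalence estimator is asymptotically normal around $\eta_m$. They also showed that its asymptotic variance tends to the nonparametric bound when $m\to\infty$ afterwards. Their Berry--Esseen bound allows $m$ to grow with the sample size $n$, up to about $n^{1/13}$.

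These limit theorems are centered at $\eta_m$. A user wants a confidence interval for a feature of $\eta^\pi$, and must choose $m$ for the sample at hand. The known bounds on $\eta_m-\eta^\pi$ are of order $1/m$ at best. They do not say whether a given smooth problem has a bias that large, or whether another quantile method could avoid it. This leaves a basic question open:
\begin{center}
\emph{How many quantiles does efficient estimation of the true return distribution need?}
\end{center}

Our answer has two parts. The standard method needs almost $\sqrt n$ quantiles. Its bias is created by the outermost atoms, and the Bellman recursion spreads it over the whole distribution. A different choice of levels and weights needs far fewer quantiles, and for very smooth rewards exponentially fewer.

\subsection{Our Contributions}

We work in the setting of \cite{CPZ}: a tabular discounted Markov decision process (MDP), a generative model, and rewards with densities on $[0,1]$.

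We first separate sampling error from bias. Theorem~\ref{thm:clt} shows that the sampling error of a quantile fixed point estimator equals that of the unprojected efficient estimator, up to $o_P(n^{-1/2})$. It holds for every sequence $m_n\to\infty$ and for general levels and weights, and it justifies the bootstrap.

We next compute the bias of the standard method. Theorem~\ref{thm:bias} gives its leading term, including the constant. Corollary~\ref{cor:threshold} deduces a necessary and sufficient condition for efficiency, and the shifted Gaussian limit at the threshold. Below the threshold, root-$n$ confidence intervals miss the true value with probability tending to one whenever the constant is nonzero. It is always nonzero for one of the first two moments.

We then introduce \emph{logistic quantiles}. They change only the levels and weights of the standard algorithm. Theorem~\ref{thm:logistic} shows that their bias decays at a rate that improves with the smoothness of the rewards, without limit. Corollary~\ref{cor:logistic} gives efficient estimators of smooth functionals, of the distribution function and of the quantile function. Theorem~\ref{thm:lower} shows that, for the distribution function, the exponent is optimal among all representations by $m$ atoms. Table~\ref{tab} summarizes these results.

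\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
Reward densities & Standard, any fixed $k$ & Logistic, $k=1$ & Logistic, $k$ steps\\
 & (necessary) & (sufficient) & (sufficient)\\
\midrule
Lipschitz and positive on $[0,1]$ & $n^{1/2-o(1)}$ & $\widetilde O(n^{1/4})$ & $\widetilde O(n^{1/(2k+2)})$\\
$\mathrm{Beta}(\kappa,\kappa)\times{}$smooth positive & $n^{1/2-o(1)}$ & $\widetilde O(n^{1/(2\kappa+2)})$ & $\widetilde O(n^{1/(2k\kappa+2)})$\\
Gevrey & $n^{1/2-o(1)}$ & $(\log n)^{O(1)}$ & $(\log n)^{O(1)}$\\
\bottomrule
\end{tabular}
\caption{Number of quantiles for efficient estimation with $k$-step Bellman targets. The precise hypotheses are in Section~\ref{sec:ass}.}\label{tab}
\end{table}

The main technical obstacle is that the return density vanishes to infinite order at both ends of its support. The $W_\infty$ contraction, on which the usual analysis rests, measures the error at the worst quantile and so cannot detect these rates. We replace it with a stability estimate for distribution functions that is uniform in $m$. The bias then becomes a quadrature error for the return quantile function, which we analyze through its tails.

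\subsection{Related Works}

\paragraph{Statistical Analysis of Distributional Reinforcement Learning.}
Zhang et al.\ \cite{ZPLYZ} developed estimation and inference for the unprojected model-based estimator, and Peng and Zhang \cite{PZ} treated an online version. The closest work to ours is \cite{CPZ}. Later papers on quantile methods give online inference \cite{CZonline}, finite-sample bounds for quantile temporal-difference learning \cite{CLPZ}, and root-$n$ Wasserstein bounds that are uniform in $m$ for positive reward densities \cite{CZminimax}. Their subject is the error around $\eta_m$.

\paragraph{Bias of Quantile Representations.}
Rowland et al.\ \cite{SS} showed that the quantile fixed point need not have the correct mean. The general $W_1$ bound is $1/(2m(1-\gamma)^2)$ \cite{QTD}, and \cite{Benefits} studies the consequences for value estimation. Examples with atomic returns, chosen depending on $m$, have error of order $1/m$ \cite{Closed}. We are not aware of an earlier asymptotic formula for the bias in a fixed MDP. Random or learned levels appear in \cite{IQN,FQF}. In \cite{FQF}, each level is the midpoint of a cell whose length is its weight. We do not impose this link.

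\paragraph{Quadrature and Small Deviations.}
Several classical ideas enter our proofs. The logistic levels and weights are those of the tanh quadrature rule \cite{Schwartz}; see also \cite{TM,TW}. Reading off a distribution function by one more Bellman update is Nystr\"om interpolation. Our stability proof is a nonlinear version of the collective compactness argument \cite{Anselone}. The constant $\frac12\log2$ is the endpoint correction of the midpoint rule for a logarithmic singularity \cite{Navot}. Lower tails of weighted sums of independent variables were studied in \cite{DR,DLL}, and similar asymptotics go back to \cite{deBruijn}. We prove directly the Markov version that we need.

Section~\ref{sec:prelim} sets up the problem, and Section~\ref{sec:main} states the results. Section~\ref{sec:proofs} derives them from seven lemmas, which are proved in the appendices. Section~\ref{sec:concl} concludes.

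\section{Preliminaries}\label{sec:prelim}

\subsection{Problem Setup}

Fix an MDP with finite state space $\gS$, finitely many actions, transition kernel $P$ and discount factor $\gamma\in(0,1)$, together with a policy $\pi$. Given $(S_t,A_t)=(s,a)$, the reward $R_t\in[0,1]$ has density $p_{s,a}$ and is independent of $S_{t+1}$. We extend $p_{s,a}$ by zero to $\RB$ and put
\[
B=\frac1{1-\gamma},\qquad \lambda=\log\frac1\gamma,\qquad G_t=\sum_{u<t}\gamma^uR_u,\qquad G=G_\infty .
\]
The return distribution $\eta^\pi(s)$ is the law of $G$ when $S_0=s$. We write $F_s$, $p_s$ and $q_s$ for its distribution function, density and quantile function.

Let $\sP$ be the set of probability measures on $[0,B]$. For $\mu\in\sP$, let $F_\mu$ be its distribution function and let $\mu f=\int f\rd\mu$. For a vector of functions $g=(g_s)_{s\in\gS}$, put $\|g\|=\max_s\sup_x|g_s(x)|$ and $\|g\|_1=\max_s\int|g_s|$. We write $\TV$ for the total variation of a function. Constants may depend on the MDP, the policy, the test function and the integer $k$ below, but not on $m$ or $n$.

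\subsection{Distributional Bellman Operator and Weighted Quantile Projection}

The distributional Bellman operator $\gT$ acts on distribution functions through
\[
(Tg)_s(x)=\EB_s\,g_{S_1}\big((x-R_0)/\gamma\big),\qquad F_{\gT\mu}=TF_\mu\quad(\mu\in\sP^\gS).
\]
Thus $F=TF$ and $\|Tg\|\le\|g\|$. Let $K_{ss'}(r)=\PB_s(R_0\le r,S_1=s')$, which has density $K'_{ss'}=\sum_a\pi(a|s)P(s'|s,a)p_{s,a}$. Then
\begin{equation}\label{eq:kernel}
(TF_\mu)_s(x)=\sum_{s'}\int K_{ss'}(x-\gamma y)\,\mu(s')(\mathrm dy),\qquad
(Tg)_s(x)=\gamma\sum_{s'}\int K'_{ss'}(x-\gamma y)g_{s'}(y)\rd y .
\end{equation}
Let $\VB$ be the space of bounded Borel vectors $g$ that vanish outside $[0,B]$. It is invariant under $T$. For $t\ge1$, the variable $G_t$ lies in $[0,B-\gamma^tB]$ and has a density bounded by $C_0=\max_{s,a}\|p_{s,a}\|_\infty$. Hence, for $g\in\VB$ and $x\in[0,B]$,
\begin{equation}\label{eq:decay}
|(T^tg)_s(x)|\le\|g\|\,\PB_s(x-\gamma^tB\le G_t\le x)\le C_0\|g\|\min\{\gamma^tB,\,x,\,B-x\}.
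\end{equation}
In particular, $I-T^k$ has the bounded inverse $\sum_{j\ge0}T^{jk}$ on $\VB$ for each $k\ge1$.

A \emph{design} $D$ consists of levels $0<\tau_1<\dots<\tau_m<1$ and positive weights $w_1,\dots,w_m$ with sum one. Its projection, applied state by state, is
\[
\Pi_D\mu=\sum_{i=1}^mw_i\,\delta_{F_\mu^{-1}(\tau_i)}.
\]
Equivalently, $F_{\Pi_D\mu}=J_D\circ F_\mu$, where $J_D(u)=\sum_iw_i\ind\{\tau_i\le u\}$. We abbreviate $J\circ H$ to $JH$. The map $\Pi_D$ is nonexpansive in $W_\infty$, as one sees by coupling the $i$-th atoms.

A sequence of designs is \emph{regular} if $\sup_{u\in[0,1]}|J_D(u)-u|\to0$ along the sequence and, for a single constant $C_2$,
\[
w_i\le C_2\min\{\tau_i-\tau_{i-1},\ \tau_{i+1}-\tau_i\}\qquad(\tau_0=0,\ \tau_{m+1}=1).
\]
The standard \emph{midpoint design} has $\tau_i=(2i-1)/(2m)$ and $w_i=1/m$. It is regular as $m\to\infty$.

\subsection{Main Assumptions}\label{sec:ass}

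The first assumption is in force throughout.

\begin{assumption}\label{a:basic}
Each $p_{s,a}$ is continuous on $[0,1]$ and positive on $(0,1)$. There is a constant $C_1$ such that $p_{s,a}(r)\le C_1p_{s,a}(r')$ whenever $0\le r\le r'\le\frac12$ or $\frac12\le r'\le r\le1$.
\end{assumption}

This covers both cases of \cite{CPZ}: densities bounded below, and densities that are monotone near the endpoints. To compute the bias exactly, we specify the endpoint behavior.

\begin{assumption}\label{a:power}
The chain $(S_t)$ is irreducible. There are $\alpha_-,\alpha_+\ge1$ and positive Lipschitz functions $\ell_{s,a}$ on $[0,1]$ such that $p_{s,a}(r)=r^{\alpha_--1}(1-r)^{\alpha_+-1}\ell_{s,a}(r)$ on $[0,1]$.
\end{assumption}

For logistic quantiles we use one of two smoothness conditions. Let $\Delta_tp=p(\cdot+t)-p$.

\begin{assumption}\label{a:smooth}
For some $\kappa>0$ and some integer $j_0>\kappa$, we have $\int_\RB|\Delta_t^{j_0}p_{s,a}|\le Ct^\kappa$ for all $t>0$ and all $(s,a)$.
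\end{assumption}

\begin{assumption}\label{a:gevrey}
Each $p_{s,a}$ is infinitely differentiable on $\RB$ and is monotone near $0$ and near $1$. For some $\varsigma>1$, we have $\|p_{s,a}^{(i)}\|_\infty\le(Ci)^{\varsigma i}$ for all $i\ge1$.
\end{assumption}

Densities of bounded variation satisfy Assumption~\ref{a:smooth} with $\kappa=1$. Under Assumption~\ref{a:power} with smooth $\ell_{s,a}$, it holds with $\kappa=\min\{\alpha_-,\alpha_+\}$. The density proportional to $\exp(-1/(r(1-r)))$ satisfies Assumption~\ref{a:gevrey}.

\section{Main Results}\label{sec:main}

\subsection{The Weighted Quantile Fixed Point Estimator}

Fix an integer $k\ge1$. The operator $\gT$ is a $\gamma$-contraction in the supremum $W_\infty$ metric \cite{BDR}. Hence $\Pi_D\gT^k$ has a unique fixed point $\eta_D$, which can be computed by iteration. Let $\Phi_D$ be the vector of distribution functions of its \emph{Bellman target} $\gT^k\eta_D$. Then
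\begin{equation}\label{eq:fp}
F_{\eta_D}=J_D\Phi_D,\qquad \Phi_D=T^kJ_D\Phi_D .
\end{equation}

For each $(s,a)$ we observe $n$ independent rewards and next states. Replacing the reward laws and $P$ by their empirical versions gives $\widehat K$, $\widehat T$, and the estimators $\eta_D^{(n)}$ and $\Phi_D^{(n)}$. For the midpoint design we write the subscript $m$ in place of $D$. When $k=1$, $\eta_m^{(n)}$ is the estimator of \cite{CPZ}. Finally, $\eta^{(n)}$ denotes the unprojected return distribution of the empirical MDP, and $F^{(n)}$ denotes its distribution functions.

\subsection{Asymptotic Analysis with a Growing Number of Quantiles}

\begin{theorem}\label{thm:clt}
The estimator $F^{(n)}$ is semiparametrically efficient, and $\sqrt n(F^{(n)}-F)$ converges weakly in $\|\cdot\|$ to a centered Gaussian process $\GB$ with continuous paths. For every regular sequence of designs $(D_n)$, every $s\in\gS$ and every $f\in C^1[0,B]$,
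\begin{align*}
\big\|(\Phi_{D_n}^{(n)}-\Phi_{D_n})-(F^{(n)}-F)\big\|&=o_P(n^{-1/2}),\\
\big(\eta_{D_n}^{(n)}(s)-\eta_{D_n}(s)\big)f-\big(\eta^{(n)}(s)-\eta^\pi(s)\big)f&=o_P(n^{-1/2}).
\end{align*}
The bootstrap that resamples within each $(s,a)$ consistently estimates the limit laws of $\sqrt n(\Phi_{D_n}^{(n)}-\Phi_{D_n})$ and $\sqrt n(\eta_{D_n}^{(n)}(s)-\eta_{D_n}(s))f$.
\end{theorem}

The theory of the unprojected estimator goes back to \cite{ZPLYZ,CPZ}. The content of Theorem~\ref{thm:clt} is the two expansions, which place no restriction on the growth of the number of quantiles.

We call an estimator \emph{efficient} if it differs from its unprojected counterpart by $o_P(n^{-1/2})$. For a real functional, this is equivalent to being regular and attaining the efficiency bound \cite[Lemma~25.23]{vdV}. The bound for $\eta^\pi(s)f$ is $\sigma_{f,s}^2=\operatorname{Var}\int f'\GB_s$. By Theorem~\ref{thm:clt}, a quantile estimator is efficient exactly when its population bias is $o(n^{-1/2})$.

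\subsection{Exact Bias of Midpoint Quantiles}

Under Assumption~\ref{a:power}, let $\rho_-$ and $\rho_+$ be the spectral radii of the matrices
\[
\bm M_-(s,s')=\sum_a\pi(a|s)P(s'|s,a)\ell_{s,a}(0),\qquad
\bm M_+(s,s')=\sum_a\pi(a|s)P(s'|s,a)\ell_{s,a}(1).
\]
Define
\[
\alpha=\max\{\alpha_-,\alpha_+\},\qquad
c_\pm=\frac{1}{e\sqrt\gamma\,\big(\Gamma(\alpha_\pm)\rho_\pm\big)^{1/\alpha_\pm}},\qquad
\varepsilon_m=\frac1m\exp\Big(-\sqrt{2\lambda\alpha^{-1}\log m}\Big).
\]

\begin{theorem}\label{thm:bias}
Let Assumption~\ref{a:power} hold, and let $f$ have a Lipschitz derivative on $[0,B]$. As $m\to\infty$,
\[
\eta_m(s)f-\eta^\pi(s)f=(\beta_{f,s}+o(1))\,\varepsilon_m,
\]
where
\[
\beta_{f,s}=\frac{\log2}{2}\sum_{t=0,k,2k,\dots}\gamma^t\,\EB_s\Big[\ind\{\alpha_-=\alpha\}\,c_-f'(G_t)-\ind\{\alpha_+=\alpha\}\,c_+f'(G_t+\gamma^tB)\Big].
\]
For each $s$, the constant $\beta_{f,s}$ is nonzero for at least one of $f(x)=x$ and $f(x)=x^2$. Moreover, $\|\Phi_m-F\|\asymp\varepsilon_m$.
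\end{theorem}

For example, take $k=1$ and reward densities that are Lipschitz and positive on $[0,1]$. The bias of the value function is then, at every state,
\[
\frac{\log 2}{2e\sqrt\gamma\,(1-\gamma)}\Big(\frac1{\rho_-}-\frac1{\rho_+}+o(1)\Big)\frac{\exp(-\sqrt{2\lambda\log m})}{m}.
\]
The leading term depends on the reward densities only through their values at $0$ and $1$.

\begin{corollary}\label{cor:threshold}
In the setting of Theorem~\ref{thm:bias}, let $m_n\to\infty$ and put
\[
m_n^*=\gamma^{-1/\alpha}\sqrt n\,\exp\Big(-\sqrt{\lambda\alpha^{-1}\log n}\Big).
\]
If $m_n/m_n^*\to c\in(0,\infty]$, then
\[
\sqrt n\,\big(\eta_{m_n}^{(n)}(s)-\eta^\pi(s)\big)f\ \xrightarrow{d}\ \mathcal N\big(\beta_{f,s}/c,\ \sigma_{f,s}^2\big).
\]
If $m_n/m_n^*\to0$ and $\beta_{f,s}\ne0$, the absolute value of the left side tends to infinity in probability. Each of the following is equivalent to $m_n/m_n^*\to\infty$:
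\begin{enumerate}
\item[(i)] $\eta_{m_n}^{(n)}(s)f$ is efficient for all $s$ and all $f$ with Lipschitz derivative;
\item[(ii)] the first two moments of $\eta_{m_n}^{(n)}(s)$ are efficient for some $s$;
\item[(iii)] $\Phi_{m_n}^{(n)}$ is efficient.
\end{enumerate}
\end{corollary}

Making the rewards infinitely smooth does not help.

\begin{proposition}\label{prop:flat}
Under Assumption~\ref{a:gevrey},
\[
\max_{s\in\gS}\ \max_{l=1,2}\ \Big|\int x^l\,\big(\eta_m(s)-\eta^\pi(s)\big)(\mathrm dx)\Big|\ge m^{-1-o(1)}.
\]
Hence, if $m_n\to\infty$, efficiency for the first two moments at all states requires $m_n\ge n^{1/2-o(1)}$.
\end{proposition}

\subsection{Logistic Quantiles and the Optimal Resolution}

Let $\Lambda(z)=1/(1+e^{-z})$. The \emph{logistic design} with step $h$ is
\[
z_i=h\Big(i-\frac{m+1}2\Big),\qquad \tau_i=\Lambda(z_i),\qquad
w_i=\frac{\tau_i(1-\tau_i)}{\sum_{l}\tau_l(1-\tau_l)} .
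\]
It is regular when $h\to0$ and $mh\to\infty$. Indeed, $\tau_i(1-\tau_i)=\Lambda'(z_i)$, and $\Lambda'$ changes by a factor of at most $e^h$ over one step. We mark objects built from this design with a bar. For $k=1$, the atoms $\theta(s,i)$ of $\bar\eta_m$ solve
\[
\EB_s\Big[\tau_i-\sum_lw_l\ind\{R_0+\gamma\theta(S_1,l)\le\theta(s,i)\}\Big]=0 .
\]
These are the usual quantile regression equations with different fixed constants $\tau_i$ and $w_l$.

\begin{theorem}\label{thm:logistic}
We have
\[
\|\bar\Phi_m-F\|+\max_s\big|\bar\eta_m(s)f-\eta^\pi(s)f\big|=O(\bar\varepsilon_m)
\]
in each of the following cases.
\begin{enumerate}
\item[(a)] Assumption~\ref{a:smooth} holds, $h=(\log m)^2/m$, and $f\in C^j[0,B]$ for an integer $j\ge k\kappa+1$. Then $\bar\varepsilon_m=\big((\log m)^2/m\big)^{k\kappa+1}$.
\item[(b)] Assumption~\ref{a:gevrey} holds, $h=m^{-1/2}$, and $f$ is real analytic on $[0,B]$. Then $\bar\varepsilon_m=\exp(-c\,m^{1/(10+6\varsigma)})$ for some $c>0$.
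\end{enumerate}
\end{theorem}

Neither choice of $h$ uses the MDP or the value of $\kappa$ or $\varsigma$.

\begin{corollary}\label{cor:logistic}
In case (a), let $m_n\gg n^{1/(2k\kappa+2)}(\log n)^2$. In case (b), let $m_n\ge(\log n)^{11+6\varsigma}$. Then $\bar\eta_{m_n}^{(n)}(s)f$ and $\bar\Phi_{m_n}^{(n)}$ are efficient for $\eta^\pi(s)f$ and $F$, and the bootstrap consistently estimates the limit laws of their errors.

In case (a), the atoms $\theta^{(n)}(s,i)$ of the estimator also recover the quantile function. Let $\bar q_s^{(n)}(\Lambda(z))$ be the value at $z$ of the polynomial that interpolates $(z_i,\theta^{(n)}(s,i))$ at the $j$ nodes nearest to $z$. Then $\sqrt n(\bar q_s^{(n)}-q_s)$ converges weakly to the efficient limit $-(\GB_s/p_s)\circ q_s$, uniformly on compact subsets of $(0,1)$.
\end{corollary}

The MDP in the experiments of \cite{CPZ} has $\alpha_\pm=\kappa=2$. With one-step targets, it needs $n^{1/2-o(1)}$ midpoint quantiles but only $\widetilde O(n^{1/6})$ logistic quantiles.

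The exponent in case (a) cannot be improved for the distribution function, however the atoms and weights are chosen.

\begin{theorem}\label{thm:lower}
Let $\kappa\ge1$. The MDP with one state, one action and $\mathrm{Beta}(\kappa,\kappa+1)$ rewards satisfies Assumptions~\ref{a:basic}--\ref{a:smooth}. For this MDP there is $c>0$ such that every $\mu\in\sP$ supported on at most $m$ points satisfies
\[
\|T^kF_\mu-F\|\ge c\,m^{-k\kappa-1}.
\]
If a data-dependent $\mu_n\in\sP$ is supported on at most $m_n$ points and $\|\widehat T^kF_{\mu_n}-F\|=O_P(n^{-1/2})$, then $m_n\gtrsim n^{1/(2k\kappa+2)}$.
\end{theorem}

\section{Proof Outlines}\label{sec:proofs}

This section proves the results of Section~\ref{sec:main} from the lemmas stated along the way.

\subsection{Analysis of the Joint Limit}

The three lemmas of this subsection are proved in Appendix~\ref{app:A}. The first records the regularity that one Bellman update creates.

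\begin{lemma}\label{lem:target}
Each $p_s$ is continuous on $\RB$ and positive on $(0,B)$. For $\mu\in\sP^\gS$, the density $\varphi(x)=\sum_{s'}\int K'_{ss'}(x-\gamma y)\,\mu(s')(\mathrm dy)$ of $(\gT\mu)(s)$ satisfies $\varphi(x)\le C_1\varphi(x')$ whenever $0\le x\le x'\le\frac12$ or $B-\frac12\le x'\le x\le B$. If $\mu_n\to\eta^\pi$ weakly, the corresponding densities converge uniformly to $p_s$.
\end{lemma}

In the next two lemmas, $J_n=J_{D_n}$ for a regular sequence of designs, $\Phi_n=TF_{\mu_n}$ with $\mu_n\to\eta^\pi$ weakly, and $\Psi_n$ is any vector of distribution functions on $[0,B]$. Although $J_n$ is a staircase, its difference quotients act as the identity after integration. This is so even when the increment is much smaller than a step.

\begin{lemma}\label{lem:linear}
Let $\Psi_n=\Phi_n+\delta_ng_n$ with $0<\delta_n\to0$ and $\|g_n\|\le1$. Put $e_n=(J_n\Psi_n-J_n\Phi_n)/\delta_n$. The following hold for each $s$, uniformly over intervals $I\subset[0,B]$.
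\begin{enumerate}
\item[(a)] $\int_I|e_{n,s}|\le|I|+o(1)$.
\item[(b)] If $g_n$ converges uniformly to a continuous $g$, then $\int_Ie_{n,s}=\int_Ig_s+o(1)$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:stable}
Suppose that $\|\Psi_n-\Phi_n\|\to0$ and
\[
\Psi_n-\Phi_n=T^k(J_n\Psi_n-J_n\Phi_n)+\epsilon_n\zeta_n,\qquad 0<\epsilon_n\to0,\qquad \sup_n\|\zeta_n\|<\infty .
\]
Then $\|\Psi_n-\Phi_n\|+\|J_n\Psi_n-J_n\Phi_n\|_1=O(\epsilon_n)$. Suppose also that $\zeta_n$ converges uniformly to a continuous $\zeta$, and put $g=(I-T^k)^{-1}\zeta$. Then $(\Psi_n-\Phi_n)/\epsilon_n\to g$ uniformly, and $\epsilon_n^{-1}\int v\,(J_n\Psi_n-J_n\Phi_n)_s\to\int vg_s$ for every continuous $v$.
\end{lemma}

We also need consistency. Let $\mathfrak d_n=\max_s\sum_{s'}\|\widehat K_{ss'}-K_{ss'}\|_\infty$. By \eqref{eq:kernel} and the identity
\begin{equation}\label{eq:tele}
\widehat T^k-T^k=\sum_{j<k}T^j(\widehat T-T)\widehat T^{k-1-j},
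\end{equation}
we have $\|(\widehat T^k-T^k)F_\mu\|\le k\mathfrak d_n$ for all $\mu\in\sP^\gS$. For $\Psi=\Phi_D^{(n)}$, equation \eqref{eq:fp} gives
\[
(I-T^k)(\Psi-F)=T^k(J_D\Psi-\Psi)+(\widehat T^k-T^k)J_D\Psi .
\]
Therefore
\begin{equation}\label{eq:cons}
\|\Phi_D^{(n)}-F\|\le C\Big(\sup_{u\in[0,1]}|J_D(u)-u|+\mathfrak d_n\Big).
\end{equation}
The same bound holds for $\Phi_D$ without the second term, and for $F^{(n)}$ without the first.

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
By Donsker's theorem and the delta method, $Z_n=\sqrt n(\widehat K-K)$ converges weakly in the supremum norm to a centered Gaussian process $Z$ with uniformly continuous paths. Define the bounded linear maps
\[
(\zeta_Z)_s(x)=\sum_{s'}\int Z_{ss'}(x-\gamma y)\,\eta^\pi(s')(\mathrm dy),\qquad \mathcal LZ=(I-T)^{-1}\zeta_Z .
\]

First treat $\widehat K$ as a deterministic sequence of kernels for which $Z_n$ converges uniformly to a uniformly continuous $Z$. By \eqref{eq:kernel},
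\begin{equation}\label{eq:noise}
\sqrt n(\widehat T-T)F_{\mu_n}\to\zeta_Z\quad\text{uniformly, whenever }\mu_n\to\eta^\pi\text{ weakly}.
\end{equation}
Since $F^{(n)}-F=(I-T)^{-1}(\widehat T-T)F^{(n)}$, it follows that $\sqrt n(F^{(n)}-F)\to\mathcal LZ$.

Now apply Lemma~\ref{lem:stable} with
\[
\Phi_n=\Phi_{D_n},\qquad\Psi_n=\Phi_{D_n}^{(n)},\qquad\epsilon_n=n^{-1/2},\qquad\zeta_n=\sqrt n(\widehat T^k-T^k)J_n\Psi_n .
\]
The consistency hypotheses follow from \eqref{eq:cons}. By \eqref{eq:tele} and \eqref{eq:noise}, $\zeta_n\to\sum_{j<k}T^j\zeta_Z$. Since $(I-T^k)^{-1}\sum_{j<k}T^j=(I-T)^{-1}$, the lemma gives $\sqrt n(\Psi_n-\Phi_n)\to\mathcal LZ$. It also gives
\[
\sqrt n\big(\eta_{D_n}^{(n)}(s)-\eta_{D_n}(s)\big)f=-\sqrt n\int f'\,(J_n\Psi_n-J_n\Phi_n)_s\to-\int f'\,(\mathcal LZ)_s .
\]

Return to random data. By the extended continuous mapping theorem \cite[Theorem~18.11]{vdV}, each of these scaled errors equals the corresponding linear function of $Z_n$, up to $o_P(1)$. This proves the two expansions, with $\GB=\mathcal LZ$.

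The argument for $F^{(n)}$ works with any null sequence in place of $n^{-1/2}$. So $K\mapsto F$ is Hadamard differentiable tangentially to uniformly continuous functions. The empirical reward and transition laws are efficient, and Hadamard differentiable maps preserve efficiency \cite[Theorem~25.47]{vdV}. Hence $F^{(n)}$ is efficient.

For the bootstrap kernel $K^*$, the process $\sqrt n(K^*-\widehat K)$ converges conditionally in law to $Z$ \cite[Theorems~23.7 and~23.9]{vdV}. Thus $\sqrt n(K^*-K)$ has an unconditional limit with uniformly continuous paths. The linear expansions therefore hold for $K^*$ as well. Subtracting those for $\widehat K$ proves the last claim.
\end{proof}

\subsection{Analysis of the Midpoint Bias}

Let $\saw(u)=u-\lfloor u+\frac12\rfloor$. For the midpoint design, $J_m(u)-u=-\saw(mu)/m$. Solving \eqref{eq:fp} gives the exact identities
\begin{equation}\label{eq:series}
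\Phi_m-F=-\frac1m\sum_{j\ge1}T^{jk}\saw(m\Phi_m),\qquad
F_{\eta_m}-F=-\frac1m\sum_{j\ge0}T^{jk}\saw(m\Phi_m).
\end{equation}
The sawtooth oscillates rapidly in the bulk and nearly cancels there. It does not cancel in the tails, where the atoms are far apart. The next two lemmas, proved in Appendix~\ref{app:B}, quantify this. Put
\[
b_\pm(\tau)=c_\pm\exp\Big(-\sqrt{2\lambda\alpha_\pm^{-1}\log(1/\tau)}\Big).
\]

\begin{lemma}\label{lem:tail}
Under Assumption~\ref{a:power}, $\tau q_s'(\tau)\sim b_-(\tau)$ and $\tau q_s'(1-\tau)\sim b_+(\tau)$ as $\tau\to0$.
\end{lemma}

\begin{lemma}\label{lem:saw}
Under Assumption~\ref{a:power}, for every $v$ of bounded variation on $[0,B]$,
\[
\int_0^Bv\,\saw(m\Phi_{m,s})=\frac{\log2}2\Big[v(0+)\,b_-(1/m)-v(B-)\,b_+(1/m)\Big]+o(m\varepsilon_m).
\]
For all large $m$, the absolute value of the integral is at most $C(\|v\|_\infty+\TV(v))\,m\varepsilon_m$, uniformly in $v$.
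\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:bias}]
For $g\in\VB$, a change of variables gives
\[
\int f'\,(T^tg)_s=\gamma^t\,\EB_s\int_0^Bf'(G_t+\gamma^ty)g_{S_t}(y)\rd y .
\]
Since $\eta_m(s)f-\eta^\pi(s)f=-\int f'(F_{\eta_m}-F)_s$, the second identity in \eqref{eq:series} yields
\[
\eta_m(s)f-\eta^\pi(s)f=\frac1m\sum_{s'}\int_0^Bv_{s'}\saw(m\Phi_{m,s'}),
\]
where
\[
v_{s'}(y)=\sum_{t=0,k,2k,\dots}\gamma^t\,\EB_s\big[\ind\{S_t=s'\}f'(G_t+\gamma^ty)\big].
\]
Each $v_{s'}$ is Lipschitz, and $b_\pm(1/m)/(m\varepsilon_m)\to c_\pm\ind\{\alpha_\pm=\alpha\}$. Lemma~\ref{lem:saw} now gives the expansion.

If $\beta_{f,s}=0$ for $f(x)=x$, then $\alpha_-=\alpha_+$ and $c_-=c_+$. In that case $\beta_{f,s}<0$ for $f(x)=x^2$, because $f'$ is strictly increasing.

By the first identity in \eqref{eq:series}, $-\int f'(\Phi_m-F)_s$ has the same expansion with the term $t=0$ removed. The same argument shows that its constant is nonzero for $x$ or $x^2$. Hence $\|\Phi_m-F\|\gtrsim\varepsilon_m$. For the upper bound, apply the uniform estimate of Lemma~\ref{lem:saw} to $v(y)=K'_{ss'}(x-\gamma y)$. This gives $\|T\saw(m\Phi_m)\|\le Cm\varepsilon_m$, and \eqref{eq:series} and \eqref{eq:decay} finish the proof.
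\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
If $m_n/m_n^*\to c\in(0,\infty)$, then
\[
\sqrt{2\lambda\alpha^{-1}\log m_n}=\sqrt{\lambda\alpha^{-1}\log n}-\lambda/\alpha+o(1),
\]
so $\sqrt n\,\varepsilon_{m_n}\to1/c$. Since $\varepsilon_m$ is decreasing, this extends to $c=0$ and $c=\infty$. In particular, $\sqrt n\,\varepsilon_{m_n}\to0$ if and only if $m_n/m_n^*\to\infty$. All the claims now follow from Theorems~\ref{thm:clt} and~\ref{thm:bias}.
\end{proof}

\subsection{Analysis of Logistic Quantiles}

Let $\mathcal F$ denote the Fourier transform. Taking $t=\pi/|\xi|$ in Assumption~\ref{a:smooth} gives $|\mathcal Fp_{s,a}(\xi)|\le C|\xi|^{-\kappa}$. The rewards are independent given the states and actions, so for every $N$,
\[
|\mathcal Fp_s(\xi)|\le\prod_{t<N}\max_{s',a}|\mathcal Fp_{s',a}(\gamma^t\xi)|\le C_N|\xi|^{-N\kappa}.
\]
Thus $F$ is infinitely smooth, even if the rewards are not, and $\mathsf D_N=\max\{1,\|F^{(N)}\|\}$ is finite. Under Assumption~\ref{a:gevrey}, \eqref{eq:kernel} gives $\mathsf D_N\le(CN)^{\varsigma N}$.

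The following lemmas are proved in Appendix~\ref{app:C}. The first is a Landau--Kolmogorov inequality. It turns global smoothness into relative bounds in the tails.

\begin{lemma}\label{lem:landau}
Let $H$ be a distribution function with $\|H^{(N)}\|_\infty\le\mathsf D$, and let $\omega=H(1-H)$. Wherever $\omega>0$, and for $1\le i<N$,
\[
|H^{(i)}|\le4\omega\big(2N^2(\mathsf D/\omega)^{1/N}\big)^i .
\]
\end{lemma}

For a function $u$ on $[0,B]$ with $u^{(j-1)}$ absolutely continuous, put $\|u\|_{(j)}=\max_{i<j}\|u^{(i)}\|_\infty+\int_0^B|u^{(j)}|$. Let
\[
\mathcal E_s(u)=\sum_iw_iu(q_s(\tau_i))-\eta^\pi(s)u
\]
be the quadrature error of the logistic design.

\begin{lemma}\label{lem:quad}
Under Assumption~\ref{a:smooth} or~\ref{a:gevrey}, there is a constant $C$ such that for all $j\ge1$ and $h\le1$,
\[
|\mathcal E_s(u)|\le(Cj)^{5j}\,\mathsf D_{4j}^{1/2}\,h^j\|u\|_{(j)}+Ce^{-mh/2}\|u\|_\infty .
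\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:logistic}]
By \eqref{eq:fp},
\[
\bar\Phi_m-F=T^k(\bar J_m\bar\Phi_m-\bar J_mF)+r_m,\qquad r_m=T^k(\bar J_mF-F).
\]
Let $\chi_{ss'}$ be the density of $\PB_s(G_k\in\cdot\,,S_k=s')$. Then
\[
r_{m,s}(x)=\sum_{s'}\mathcal E_{s'}(u_{ss'x}),\qquad u_{ss'x}(y)=\int_{-\infty}^{x-\gamma^ky}\chi_{ss'} .
\]
We claim that $\|r_m\|=O(\bar\varepsilon_m)$.

In case (a), $\chi=\chi_{ss'}$ is a finite mixture of convolutions of $k$ rescaled reward densities. Put $j_1=kj_0$. Distributing the differences among the $k$ factors gives $\int|\Delta_t^{j_1}\chi|\le Ct^{k\kappa}$. We use the standard comparison \cite[Chapter~6, Theorem~2.4]{DL}
\[
\inf_{\chi_2}\big\{\|\chi-\chi_2\|_1+h^{j_1}\|\chi_2^{(j_1)}\|_1\big\}\le C\sup_{0<t\le h}\|\Delta_t^{j_1}\chi\|_1 .
\]
It gives $\chi=\chi_1+\chi_2$ with $\|\chi_1\|_1\le Ch^{k\kappa}$, $\|\chi_2\|_1\le C$ and $\|\chi_2^{(j_1)}\|_1\le Ch^{k\kappa-j_1}$. By interpolation, the intermediate derivatives of $\chi_2$ obey the last bound too. Accordingly $u_{ss'x}=u_1+u_2$, where, uniformly in $x$,
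\[
\|u_1\|_{(1)}\le Ch^{k\kappa},\qquad\|u_2\|_{(j_1+1)}\le Ch^{k\kappa-j_1},\qquad\|u_2\|_\infty\le C .
\]
Apply Lemma~\ref{lem:quad} to $u_1$ with $j=1$, and to $u_2$ with $j=j_1+1$. We get $\|r_m\|\le C(h^{k\kappa+1}+e^{-mh/2})=O(\bar\varepsilon_m)$.

In case (b), $\|u_{ss'x}\|_{(j)}\le(Cj)^{\varsigma j}$ for all $j$. Lemma~\ref{lem:quad} gives
\[
\|r_m\|\le\big((Cj)^{5+3\varsigma}h\big)^j+Ce^{-mh/2}.
\]
With $j=\lfloor C^{-1}(eh)^{-1/(5+3\varsigma)}\rfloor$, the first term is at most $e^{-j}$. This proves the claim.

Apply Lemma~\ref{lem:stable} with base $F$ and perturbation $\bar\Phi_m$, using \eqref{eq:cons} for consistency. It gives
\[
\|\bar\Phi_m-F\|+\|\bar J_m\bar\Phi_m-\bar J_mF\|_1=O(\bar\varepsilon_m).
\]
Finally,
\[
\bar\eta_m(s)f-\eta^\pi(s)f=-\int f'\,(\bar J_m\bar\Phi_m-\bar J_mF)_s+\mathcal E_s(f).
\]
Lemma~\ref{lem:quad} gives $\mathcal E_s(f)=O(\bar\varepsilon_m)$ in both cases. In case (b) we use $\|f\|_{(j)}\le(Cj)^j$ and the same choice of $j$.
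\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:logistic}]
The conditions on $m_n$ give $\bar\varepsilon_{m_n}=o(n^{-1/2})$. The first part then follows from Theorems~\ref{thm:clt} and~\ref{thm:logistic}.

By the delta method for quantiles \cite[Lemma~21.4]{vdV}, $\sqrt n((\bar\Phi_{m_n,s}^{(n)})^{-1}-q_s)$ converges weakly to $-(\GB_s/p_s)\circ q_s$, uniformly on compact sets. The atoms are the values of $(\bar\Phi_{m_n,s}^{(n)})^{-1}$ at the levels $\tau_i$. Interpolation at $j$ neighboring equispaced nodes is uniformly bounded, and converges to the identity on continuous functions. On the smooth function $q_s\circ\Lambda$, its error is $O(h^j)=o(n^{-1/2})$ on compact sets. So interpolation does not change the limit.
\end{proof}

\subsection{Analysis of the Lower Bounds}

\begin{proof}[Proof of Proposition~\ref{prop:flat}]
Fix $s$. Write $\Phi=\Phi_{m,s}$, $\varphi=\Phi'$ and $u(x)=(x-B/2)^2$. The quantity
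\[
\mathcal V_m=(\gT^k\eta_m)(s)u-\eta_m(s)u
\]
is a fixed linear combination of the errors in the first two moments of $\eta_m$, because $\gT^k\eta^\pi=\eta^\pi$. It suffices to bound $\mathcal V_m$ from below.

Choose $r_0\le\frac12$ so that all reward densities are monotone on $[0,r_0]$ and on $[1-r_0,1]$. Then $\varphi$ is nondecreasing on $[0,r_0]$, so $\Phi\le\varphi$ there. The symmetric statements hold on $[B-r_0,B]$. The function $\saw^2/2$ is a primitive of $\saw$. Integration by parts over $\{0<\Phi<1\}$ therefore gives
\[
\mathcal V_m=-\frac1m\int u'\saw(m\Phi)=\frac1{2m^2}\int\saw^2(m\Phi)\rd\Big(\frac{u'}\varphi\Big).
\]
The boundary terms vanish, since $\Phi^2/\varphi\le\Phi$ at the lower end and similarly at the upper end. The function $u'/\varphi$ is nondecreasing in both end regions. On $[r_0,B-r_0]$ its variation is $O(1)$, because $\varphi'$ is bounded and $\varphi\to p_s$ uniformly by Lemma~\ref{lem:target} and \eqref{eq:cons}.

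Fix $\epsilon\in(0,\frac14)$. All derivatives of $\Phi$ are bounded uniformly in $m$, so Lemma~\ref{lem:landau} gives $\varphi\le C\Phi^{1-\epsilon}$. Consider the interval on which $m^{-1-2\epsilon}\le\Phi\le1/(2m)$. For large $m$ it lies in $[0,r_0]$, and across it $u'/\varphi$ increases by at least
\[
c\,m^{(1+2\epsilon)(1-\epsilon)}-Cm\ge m .
\]
On this interval $\saw^2(m\Phi)\ge m^{-4\epsilon}$. Hence $\mathcal V_m\ge\frac12m^{-1-4\epsilon}-O(m^{-2})$. Since $\epsilon$ is arbitrary, the bound follows. The last claim follows from Theorem~\ref{thm:clt}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\psi$ be the characteristic function of the reward. Endpoint asymptotics for Fourier integrals \cite[Section~2.8]{Erdelyi} give $|\psi(\xi)|\sim c|\xi|^{-\kappa}$ with $c>0$. The endpoint $1$ contributes only $O(|\xi|^{-\kappa-1})$. So there is $\xi_0$ such that $|\psi(\xi)|\ge\frac c2|\xi|^{-\kappa}$ for $|\xi|\ge\xi_0$.

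Let $\mu$ have weights $w_i$. Since the Fej\'er kernel is nonnegative,
\[
\int_{|\xi|\le Am}|\mathcal F\mu|^2\ge\int\Big(1-\frac{|\xi|}{Am}\Big)_+|\mathcal F\mu(\xi)|^2\rd\xi\ge Am\sum_iw_i^2\ge A .
\]
Also $\mathcal F\eta^\pi\in L^2$. Hence, for a large constant $A$,
\[
\int_{\xi_0\le|\xi|\le Am}|\mathcal F(\mu-\eta^\pi)|^2\ge\tfrac12(A-2\xi_0)-\|\mathcal F\eta^\pi\|_2^2\ge1 .
\]
The Fourier transform of $T^kF_\mu-F$ has modulus $|\xi|^{-1}\prod_{t<k}|\psi(\gamma^t\xi)|\cdot|\mathcal F(\mu-\eta^\pi)(\gamma^k\xi)|$. By Plancherel's identity, its $L^2$ norm is at least $c'm^{-k\kappa-1}$. The function vanishes outside $[0,B]$, so the bound in the supremum norm follows. The last claim holds because $\|(\widehat T^k-T^k)F_{\mu_n}\|\le k\mathfrak d_n=O_P(n^{-1/2})$.
\end{proof}

\section{Conclusions}\label{sec:concl}

Quantile parametrization preserves efficiency for the true return distribution once there are enough quantiles, and the required number depends strongly on the levels and weights. The standard choice needs $n^{1/2-o(1)}$ quantiles, with an exact threshold determined by the endpoints of the reward densities. Logistic quantiles use the same fixed point iteration and need as few as polylogarithmically many.

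Our results are asymptotic for a fixed MDP, and the constants are not uniform as $\gamma\to1$. They concern the size of the representation; forming a $k$-step target becomes more expensive as $k$ grows. Theorem~\ref{thm:lower} is a statement about the distribution function, and a particular smooth functional may need still fewer atoms. The bias theorems apply to any algorithm that converges to the corresponding fixed point. It would be interesting to prove Theorem~\ref{thm:clt} for online temporal-difference learning with logistic weights.

\begin{thebibliography}{99}
\small
\bibitem{Anselone} P.~M. Anselone. \emph{Collectively Compact Operator Approximation Theory and Applications to Integral Equations}. Prentice-Hall, 1971.
\bibitem{BDM} M.~G. Bellemare, W.~Dabney, and R.~Munos. A distributional perspective on reinforcement learning. \emph{ICML}, 2017.
\bibitem{BDR} M.~G. Bellemare, W.~Dabney, and M.~Rowland. \emph{Distributional Reinforcement Learning}. MIT Press, 2023.
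\bibitem{CLPZ} Z.~Cheng, X.~Li, Y.~Peng, and Z.~Zhang. A finite-sample analysis of quantile temporal-difference learning. arXiv:2608.27313, 2026.
\bibitem{CPZ} Z.~Cheng, Y.~Peng, and Z.~Zhang. Statistical efficiency and inference of quantile distributional reinforcement learning. arXiv:2607.08444, 2026.
\bibitem{CZminimax} Z.~Cheng and Z.~Zhang. Near minimax rates for quantile distributional reinforcement learning. arXiv:2610.29595, 2026.
\bibitem{CZonline} Z.~Cheng and Z.~Zhang. Online inference for quantile distributional reinforcement learning. arXiv:2608.12973, 2026.
\bibitem{IQN} W.~Dabney, G.~Ostrovski, D.~Silver, and R.~Munos. Implicit quantile networks for distributional reinforcement learning. \emph{ICML}, 2018.
\bibitem{QR} W.~Dabney, M.~Rowland, M.~G. Bellemare, and R.~Munos. Distributional reinforcement learning with quantile regression. \emph{AAAI}, 2018.
\bibitem{DR} R.~A. Davis and S.~I. Resnick. Extremes of moving averages of random variables with finite endpoint. \emph{Ann. Probab.}, 19, 1991.
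\bibitem{deBruijn} N.~G. de Bruijn. On Mahler's partition problem. \emph{Indag. Math.}, 10, 1948.
\bibitem{DL} R.~A. DeVore and G.~G. Lorentz. \emph{Constructive Approximation}. Springer, 1993.
\bibitem{Closed} Distributional reinforcement learning via Bellman-closed statistics. arXiv:2612.18265, 2026.
\bibitem{DLL} T.~Dunker, M.~A. Lifshits, and W.~Linde. Small deviation probabilities of sums of independent random variables. In \emph{High Dimensional Probability}. Birkh\"auser, 1998.
\bibitem{Erdelyi} A.~Erd\'elyi. \emph{Asymptotic Expansions}. Dover, 1956.
\bibitem{Navot} I.~Navot. A further extension of the Euler--Maclaurin summation formula. \emph{J. Math. and Phys.}, 41, 1962.
\bibitem{PZ} Y.~Peng and L.~Zhang. Online inference in distributional temporal-difference learning. arXiv:2608.14408, 2026.
\bibitem{SS} M.~Rowland, R.~Dadashi, S.~Kumar, R.~Munos, M.~G. Bellemare, and W.~Dabney. Statistics and samples in distributional reinforcement learning. \emph{ICML}, 2019.
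\bibitem{QTD} M.~Rowland, R.~Munos, M.~G. Azar, Y.~Tang, G.~Ostrovski, A.~Harutyunyan, K.~Tuyls, M.~G. Bellemare, and W.~Dabney. An analysis of quantile temporal-difference learning. \emph{J. Mach. Learn. Res.}, 25, 2024.
\bibitem{Benefits} M.~Rowland, Y.~Tang, C.~Lyle, R.~Munos, M.~G. Bellemare, and W.~Dabney. The statistical benefits of quantile temporal-difference learning for value estimation. \emph{ICML}, 2023.
\bibitem{Schwartz} C.~Schwartz. Numerical integration of analytic functions. \emph{J. Comput. Phys.}, 4, 1969.
\bibitem{TM} H.~Takahasi and M.~Mori. Double exponential formulas for numerical integration. \emph{Publ. Res. Inst. Math. Sci.}, 9, 1974.
\bibitem{TW} L.~N. Trefethen and J.~A.~C. Weideman. The exponentially convergent trapezoidal rule. \emph{SIAM Rev.}, 56, 2014.
\bibitem{vdV} A.~W. van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.
\bibitem{FQF} D.~Yang, L.~Zhao, Z.~Lin, T.~Qin, J.~Bian, and T.-Y. Liu. Fully parameterized quantile function for distributional reinforcement learning. \emph{NeurIPS}, 2019.
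\bibitem{ZPLYZ} L.~Zhang, Y.~Peng, J.~Liang, W.~Yang, and Z.~Zhang. Estimation and inference in distributional reinforcement learning. \emph{Ann. Statist.}, 53, 2025.
\end{thebibliography}

\appendix

\section{Omitted Proofs for the Joint Limit}\label{app:A}

\subsection{Proof of Lemma~\ref{lem:target}}

The density $p_s(x)=\sum_{s'}\int K'_{ss'}(x-\gamma y)p_{s'}(y)\rd y$ is continuous, since it is a sum of convolutions of a bounded function with an integrable one. Every reward law has support $[0,1]$, so every $\eta^\pi(s')$ has support $[0,B]$. For $x\in(0,B)$, the set $\{y\in[0,B]:0<x-\gamma y<1\}$ is nonempty and relatively open. Hence $p_s(x)>0$.

Let $y\in[0,B]$. If $x\le x'\le\frac12$, then either $x-\gamma y<0$ or $0\le x-\gamma y\le x'-\gamma y\le\frac12$. In both cases $K'_{ss'}(x-\gamma y)\le C_1K'_{ss'}(x'-\gamma y)$, and we integrate in $y$. The upper end is the same, because $B-\frac12-\gamma B=\frac12$.

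Since $\eta^\pi(s')$ has no atoms, weak convergence to it is uniform over intervals. The function $K'_{ss'}$ is a uniform limit of step functions. Together these facts give uniform convergence of the densities. \qed

\subsection{Proof of Lemma~\ref{lem:linear}}

Fix $s$ and drop it from the notation. Write $\delta=\delta_n$, and let $\varphi_n$ be the density of $\Phi_n$. Put $\theta_i=\Phi_n^{-1}(\tau_i)$ and $\theta_i'=\Psi_n^{-1}(\tau_i)$. Then
\[
e_n(x)=\frac1\delta\sum_iw_i\big(\ind\{\theta_i'\le x\}-\ind\{\theta_i\le x\}\big),\qquad
|e_n(x)|\le\frac1\delta\sum_iw_i\ind\{|\Phi_n(x)-\tau_i|\le\delta\}.
\]

\emph{The ends.} Let $\epsilon\le\frac12$ and $d_i=\tau_i-\tau_{i-1}$. We show that $\int_0^\epsilon|e_n|\le C\epsilon$.

First consider the indices with $d_i\le2\delta$. Those that contribute at a given $x$ have disjoint intervals $(\tau_{i-1},\tau_i]$ inside $[\Phi_n(x)-3\delta,\Phi_n(x)+\delta]$. Their total weight is at most $4C_2\delta$. So they contribute at most $4C_2\epsilon$ to the integral.

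For an index with $d_i>2\delta$, put
\[
I_i=\{x\in[0,\epsilon]:|\Phi_n(x)-\tau_i|\le\delta\},\qquad I_i'=\{x:\tau_{i-1}<\Phi_n(x)<\tau_i-\delta\}.
\]
If $I_i$ is nonempty, then $I_i'$ lies in $[0,\epsilon]$ to the left of $I_i$ and has mass $d_i-\delta\ge d_i/2$. By Lemma~\ref{lem:target}, $\varphi_n\ge d_i/(2C_1|I_i'|)$ on $I_i$. The mass of $I_i$ is at most $2\delta$, so $w_i|I_i|\le4C_1C_2\delta|I_i'|$. The sets $I_i'$ are disjoint. Hence these indices contribute at most $4C_1C_2\epsilon$.

The same argument, with the gaps $\tau_{i+1}-\tau_i$, applies to $[B-\epsilon,B]$.

\emph{The interior.} The following estimates are uniform over $\tau_i$ in a compact subset of $(0,1)$. Since $\varphi_n\to p$ uniformly, $\theta_i=q(\tau_i)+o(1)$. For bounded $t$,
\[
\Psi_n(\theta_i+t\delta)=\tau_i+\delta\big(t\,p(q(\tau_i))+g_n(\theta_i+t\delta)+o(1)\big).
\]
As $\Psi_n$ is nondecreasing, it follows that $|\theta_i-\theta_i'|\le\delta(1+o(1))/p(q(\tau_i))$. In case (b), it also follows that $\theta_i-\theta_i'=\delta\,(g/p)(q(\tau_i))+o(\delta)$.

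Let $I\subset[\epsilon,B-\epsilon]$. Only levels within $o(1)$ of $F(I)$ contribute to $e_n$ on $I$. The levels within $o(1)$ of the endpoints of $F(I)$ have total weight $o(1)$. Since $J_n$ converges uniformly to the identity, we obtain, uniformly in $I$,
\[
\int_I|e_n|\le\sum_{\tau_i\in F(I)}\frac{w_i}{p(q(\tau_i))}+o(1)=\int_{F(I)}\frac{\mathrm d\tau}{p(q(\tau))}+o(1)=|I|+o(1).
\]
In case (b), the same calculation gives $\int_Ie_n=\int_{F(I)}(g/p)(q(\tau))\rd\tau+o(1)=\int_Ig+o(1)$. Combine these estimates with the bound at the ends, and let $\epsilon\to0$. \qed

\subsection{Proof of Lemma~\ref{lem:stable}}

We begin with two consequences of Lemma~\ref{lem:linear}, in the notation of that lemma.

By part (a), $\|e_n\|_1$ is bounded and the primitives of $e_n$ are asymptotically $1$-Lipschitz. Thus every subsequence has a further subsequence along which the primitives converge uniformly to the primitive of some $e\in\VB$ with $\|e\|\le1$. Approximating $K'_{ss'}$ uniformly by step functions in \eqref{eq:kernel} shows that $Te_n\to Te$ uniformly. Moreover, $Te$ is continuous. So every subsequence of $T^ke_n$ has a further subsequence that converges uniformly to a continuous limit.

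If $g_n$ converges uniformly to a continuous $g$, part (b) identifies $e$ with $g$. Then $T^ke_n\to T^kg$ uniformly, and $\int ve_{n,s}\to\int vg_s$ for every continuous $v$.

Now suppose that $\delta_n=\|\Psi_n-\Phi_n\|$ satisfies $\delta_n/\epsilon_n\to\infty$ along a subsequence. Then $g_n=T^ke_n+o(1)$ and $\|g_n\|=1$. Along a further subsequence, $g_n$ converges uniformly to a continuous $g\in\VB$ with $\|g\|=1$, and so $g=T^kg$. This contradicts the invertibility of $I-T^k$. Hence $\|\Psi_n-\Phi_n\|\le C\epsilon_n$ for some $C$.

Apply Lemma~\ref{lem:linear} again, now with $\delta_n=C\epsilon_n$. Part (a) gives the $L^1$ bound. If $\zeta_n\to\zeta$, then $g_n=T^ke_n+\zeta_n/C$. Every subsequence of $g_n$ therefore has a further subsequence with a continuous uniform limit $g_*$, and $g_*=T^kg_*+\zeta/C$. This forces $Cg_*=(I-T^k)^{-1}\zeta$. So the whole sequence converges, and the remaining claims follow. \qed

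\section{Omitted Proofs for the Midpoint Bias}\label{app:B}

\subsection{Proof of Lemma~\ref{lem:tail}}

The substitution $R\mapsto1-R$ exchanges the two tails, so we treat the lower one. In this proof, $\alpha$, $\rho$ and $\bm M$ stand for $\alpha_-$, $\rho_-$ and $\bm M_-$. Choose $L$ so that $\log(p_{s,a}(r)/r^{\alpha-1})$ is $L$-Lipschitz on $(0,\frac12]$, and so that
\[
p_{s,a}(r)\le\ell_{s,a}(0)\,r^{\alpha-1}e^{L\min\{r,1\}}\qquad\text{for all }r>0 .
\]

\emph{Step 1: the ratio $F_s/p_s$.} For small $x$, let $N_x$ be the largest integer with $\gamma^{1-N_x}x\le\frac12$. Then $N_x\sim\lambda^{-1}\log(1/x)$ and $\gamma^{N_x}<2x$. Condition on the sequence of states and actions, so that the rewards are independent. All estimates in this step are uniform over that sequence.

Let $\chi$ be the density of $G_{N_x}$. For $0<y\le x$, substitute $r_t=\gamma^{-t}yv_t$ with $v$ in the unit simplex. This gives $\chi(y)=y^{\alpha N_x-1}\vartheta(y)$, where $\vartheta(y)$ is the integral of $\prod_tp_{S_t,A_t}(r_t)/r_t^{\alpha-1}$ against a measure in $v$ that does not depend on $y$. Since $\sum_t\gamma^{-t}v_t\le1/(2x)$, the function $\log\vartheta$ is $L/(2x)$-Lipschitz on $(0,x]$. Hence, uniformly for $y\le x$,
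\[
\int_0^y\chi=y^{\alpha N_x}\int_0^1u^{\alpha N_x-1}\vartheta(uy)\rd u=(1+o(1))\frac{y\chi(y)}{\alpha N_x}.
\]
Let $W=G-G_{N_x}$. The conditional density and distribution function of $G$ at $x$ are, respectively,
\[
\EB\,\chi(x-W)\qquad\text{and}\qquad(1+o(1))\frac{x}{\alpha N_x}\,\EB\big[(1-W/x)\chi(x-W)\big].
\]
Fix $\epsilon\in(0,1)$. Since $\gamma^{N_x}<2x$, the event $W\le\epsilon x/2$ is ensured by making a bounded number of rewards small. Its probability is therefore at least some $c_\epsilon>0$. Consequently,
\[
\frac{\EB[\chi(x-W);\,W>\epsilon x]}{\EB\,\chi(x-W)}\le\frac C{c_\epsilon}\Big(\frac{1-\epsilon}{1-\epsilon/2}\Big)^{\alpha N_x-1}\to0 .
\]
So the factor $1-W/x$ can be replaced by $1+o(1)$. Averaging over states and actions gives
\begin{equation}\label{eq:hazard}
\frac{F_s(x)}{p_s(x)}\sim\frac{\lambda x}{\alpha\log(1/x)} .
\end{equation}
Integrating $p_s/F_s$, we also get $\log F_s(x)\ge-C\log^2(1/x)$ for small $x$.

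\emph{Step 2: a finer estimate of $\log F_s$.} Let $x=\xi\alpha N\gamma^N$, where $N\to\infty$ is an integer and $\xi$ stays in a compact subset of $(0,\infty)$. Then $0\le N-N_x=O(\log N)$. Dirichlet's integral gives
\[
V_j(x):=\int_{r\ge0,\ \sum_{t<j}\gamma^tr_t\le x}\ \prod_{t<j}r_t^{\alpha-1}\rd r=\frac{\Gamma(\alpha)^j\,x^{\alpha j}\,\gamma^{-\alpha j(j-1)/2}}{\Gamma(\alpha j+1)} .
\]
By the Perron--Frobenius theorem, $\EB_s\prod_{t<j}\ell_{S_t,A_t}(0)=(\bm M^j\ind)_s\asymp\rho^j$.

On the region defining $V_N(x)$ we have $\sum_{t<N_x}r_t\le\frac12$, so $\sum_{t<N}\min\{r_t,1\}=O(\log N)$. Hence
\[
F_s(x)\le\PB_s(G_N\le x)\le N^{O(1)}\rho^NV_N(x).
\]
For the reverse bound, use the Markov property at time $N_x$, the inequality $\gamma^{-N_x}x>\frac12$, and Step 1:
\[
F_s(x)\ge\PB_s\Big(G_{N_x}\le x-\frac xN\Big)\min_{s'}F_{s'}\Big(\frac1{2N}\Big)\ge e^{-O(\log^2N)}\rho^{N_x}V_{N_x}(x).
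\]
For $N_x\le j<N$, we have $|\log(V_{j+1}(x)/V_j(x))|=O(\log N)$. So the two bounds agree up to a factor $e^{O(\log^2N)}$. By Stirling's formula and the definition of $c_-$,
\begin{equation}\label{eq:logF}
\log F_s(\xi\alpha N\gamma^N)=-\tfrac12\alpha\lambda N^2+\alpha N\log(\xi/c_-)+O(\log^2N).
\end{equation}

\emph{Step 3: inversion.} Given a small $\tau$, let $\nu=\sqrt{2\log(1/\tau)/(\alpha\lambda)}$ and $N=\lfloor\nu\rfloor$. Then
\[
\log\tau=-\tfrac12\alpha\lambda N^2+\alpha N\log(\gamma^{\nu-N})+O(1).
\]
Comparing this with \eqref{eq:logF} at $\xi=(1\pm\epsilon)c_-\gamma^{\nu-N}$ gives $q_s(\tau)\sim c_-\alpha N\gamma^\nu$. In particular, $\log(1/q_s(\tau))\sim\lambda N$. By \eqref{eq:hazard},
\begin{equation}\label{eq:qasymp}
\tau q_s'(\tau)=\frac{F_s(q_s(\tau))}{p_s(q_s(\tau))}\sim c_-\gamma^\nu=b_-(\tau),\qquad
q_s(\tau)\asymp b_-(\tau)\sqrt{\log(1/\tau)} .
\end{equation}
This proves the lemma. \qed

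\subsection{Proof of Lemma~\ref{lem:saw}}

Fix $s$ and drop it from the notation. Write $\Phi=\Phi_m$, $\varphi=\Phi'$, $b=b_-(1/m)$ and $x_u=q(u/m)$. Fix an integer $U\ge2$. We split the integral at $x_U$ and at $x^U=q(1-U/m)$.

\emph{The end pieces.} By \eqref{eq:series} and \eqref{eq:decay}, for small $x$,
\[
m|\Phi(x)-F(x)|\le C_0\sum_{t\ge1}\min\{\gamma^tB,x\}\le Cx\log(1/x).
\]
By \eqref{eq:qasymp}, $x_U\asymp b\sqrt{\log m}$. Hence $m(\Phi-F)\to0$ uniformly on $[0,x_U]$, and $\int_0^{x_U}m|\Phi-F|=o(b)$.

The function $b_-$ is increasing, and is slowly varying at zero. Since $|\saw(y)|\le y$ for $y\ge0$, Lemma~\ref{lem:tail} gives, for each fixed $u\in(0,U]$,
\begin{equation}\label{eq:endbound}
\int_0^{x_u}|\saw(m\Phi)|\le\int_0^{x_u}mF+o(b)=m\int_0^{u/m}\tau q'(\tau)\rd\tau+o(b)\le(u+o(1))\,b .
\end{equation}
On $[x_\epsilon,x_U]$, substitute $u=mF(x)$. Uniformly in this range, $\mathrm dx=(1+o(1))\,b\rd u/u$, $m\Phi=u+o(1)$ and $v=v(0+)+o(1)$. Use dominated convergence there, use \eqref{eq:endbound} on $[0,x_\epsilon]$, and let $\epsilon\to0$. This gives
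\[
\int_0^{x_U}v\,\saw(m\Phi)=b\,\Big[v(0+)\int_0^U\frac{\saw(u)}u\rd u+o(1)\Big].
\]
By Stirling's formula, as $U\to\infty$,
\[
\int_0^U\frac{\saw(u)}u\rd u=U-\sum_{i=1}^U\log\frac U{i-\frac12}=U-U\log U+\log\frac{\Gamma(U+\frac12)}{\Gamma(\frac12)}\ \to\ \frac{\log2}2 .
\]
The piece $[x^U,B]$ is handled in the same way, with $u=m(1-F)$. Its sign is opposite, because $\saw(m-u)=-\saw(u)$ for almost every $u$.

\emph{The middle piece.} Integrating by parts, with $\saw^2/2\le\frac18$, gives
\[
\Big|\int_{x_U}^{x^U}v\,\saw(m\Phi)\Big|\le\frac Cm\big(\|v\|_\infty+\TV(v)\big)\Big(\sup\frac1\varphi+\TV\Big(\frac1\varphi\Big)\Big),
\]
where the supremum and variation of $1/\varphi$ are taken over $[x_U,x^U]$.

On $[\frac12,B-\frac12]$, $\varphi$ is bounded below for large $m$, by Lemma~\ref{lem:target} and \eqref{eq:cons}. Also $\TV(\varphi)\le\max_{s,a}\TV(p_{s,a})$. So this range contributes $O(1)$ to the last factor.

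With $L$ as in the preceding proof, $e^{Lr}p_{s,a}(r)$ is nondecreasing on $(-\infty,\frac12]$. Hence so is $e^{Lx}\varphi(x)$. The range $[x_U,\frac12]$ therefore contributes at most $C/\varphi(x_U)$. By the same monotonicity, for large $m$,
\[
\varphi(x_U)\ge c\,\frac{\Phi(x_U)-\Phi(x_{U/2})}{x_U-x_{U/2}}\ge\frac{c'U}{mb},
\]
since $x_U-x_{U/2}\sim b\log2$. Here $c'$ does not depend on $U$. The upper end is symmetric. For large $m$, the middle piece is thus at most
\[
C\big(\|v\|_\infty+\TV(v)\big)\Big(\frac{b_-(1/m)+b_+(1/m)}U+\frac1m\Big).
\]

We have $b_-(1/m)+b_+(1/m)\asymp m\varepsilon_m$ and $1/m=o(m\varepsilon_m)$. Letting $m\to\infty$ and then $U\to\infty$ proves the expansion. Taking $U=2$ and using \eqref{eq:endbound} proves the uniform bound. \qed

\section{Omitted Proofs for Logistic Quantiles}\label{app:C}

\subsection{Proof of Lemma~\ref{lem:landau}}

By symmetry, assume $H(x)\le\frac12$, so that $\omega(x)\le H(x)\le2\omega(x)$. Let $\varrho=(H(x)/\mathsf D)^{1/N}$, and let $\mathsf P$ be the Taylor polynomial of $H$ at $x$ of degree $N-1$. On $[x-\varrho,x]$ we have $0\le H\le H(x)$ and $|H-\mathsf P|\le\mathsf D\varrho^N=H(x)$. Thus $|\mathsf P|\le2H(x)$ there. Markov's inequality for polynomials, applied $i$ times on this interval, gives
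\[
|H^{(i)}(x)|=|\mathsf P^{(i)}(x)|\le2H(x)\,(2N^2/\varrho)^i .
\]
The claim follows. \qed

\subsection{Proof of Lemma~\ref{lem:quad}}

Drop $s$ from the notation. Let $Q=q\circ\Lambda$, a smooth increasing bijection from $\RB$ onto $(0,B)$. Put $\omega=\Lambda'=F(Q)(1-F(Q))$ and $\phi=\omega\,u(Q)$. Then $\eta^\pi u=\int_\RB\phi$.

\emph{Derivatives of $\phi$.} Define
\[
y_0=1-2\Lambda,\qquad y_1=Q'=\frac\omega{p(Q)},\qquad y_i=\frac{F^{(i)}(Q)}\omega\quad(i\ge2).
\]
Differentiation in $z$ gives
\[
\omega'=y_0\omega,\qquad y_0'=\tfrac12(y_0^2-1),\qquad y_1'=y_0y_1-y_1^3y_2,\qquad y_i'=y_1y_{i+1}-y_0y_i\quad(i\ge2),
\]
and $(u^{(l)}(Q))'=y_1u^{(l+1)}(Q)$. By induction on $j$, $\phi^{(j)}$ equals $\omega y_1^ju^{(j)}(Q)$ plus a linear combination of terms $\omega\,u^{(l)}(Q)\prod y_i$ with $l<j$. In each term, the product has at most $3j$ factors, and its indices $i\ge2$ sum to at most $2j$. The absolute values of the coefficients sum to at most $(6j)^j$.

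We have $|y_0|\le1$. Lemma~\ref{lem:target}, applied to $\mu=\eta^\pi$, gives $F(1-F)\le Cp$ on $(0,B)$, so $y_1\le C$. Lemma~\ref{lem:landau} with $N=4j$ gives
\[
|y_i|\le\big((8j)^2(\mathsf D_{4j}/\omega)^{1/(4j)}\big)^i\qquad(2\le i\le2j).
\]
Each product is therefore at most $(Cj)^{4j}(\mathsf D_{4j}/\omega)^{1/2}$ in absolute value. Now $\int\omega^{1/2}\rd z<\infty$ and $\int y_1|u^{(j)}(Q)|\rd z=\int_0^B|u^{(j)}|$. Hence
\[
\int_\RB|\phi^{(j)}|\le(Cj)^{5j}\,\mathsf D_{4j}^{1/2}\,\|u\|_{(j)} .
\]
The same argument shows that the lower derivatives of $\phi$ are integrable.

\emph{Summation.} Extend the grid $z_i$ to all $i\in\mathbb Z$. The Euler--Maclaurin formula on the whole line has no boundary terms, and gives
\[
\Big|h\sum_{i\in\mathbb Z}\phi(z_i)-\int_\RB\phi\Big|\le h^j\int_\RB|\phi^{(j)}| .
\]
Since $\omega(z)\le e^{-|z|}$, the indices outside $\{1,\dots,m\}$ contribute at most $Ce^{-mh/2}\|u\|_\infty$. This proves the asserted bound with the weights $h\omega(z_i)$ in place of $w_i$. Normalizing the weights changes the sum by at most $\|u\|_\infty\,|1-h\sum_{i=1}^m\omega(z_i)|$. The last factor is the error just bounded, in the case $u\equiv1$. \qed

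\end{document}
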